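# Pooled Verification Minimizes Target Calls in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block verification (Sun et al., 2025) is the best lossless way to verify a single draft, provided that the verifier carries nothing from one round to the next. We determine the optimum without this restriction. We introduce *pooled verification*, which carries $\gamma+1$ numbers between rounds, where $\gamma$ is the draft length. For every pair of autoregressive models and every stopping rule with bounded output length, it minimizes the expected number of target calls among all lossless verifiers, including those with unlimited memory and complete knowledge of both models. The minimum has an explicit formula. For full-support models that differ at every prefix, pooled verification is strictly better than block verification at every output length above $\gamma+1$. As the drafter approaches the target, its loss in throughput is at most quadratic in their distance, whereas the loss of block verification is linear.

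## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) samples from an expensive target model $p$ with the help of a cheap draft model $q$. In each round, the drafter extends the current output by $\gamma$ tokens $X^\gamma=X_1\cdots X_\gamma$. One target call scores all prefixes of this extension. A verifier then commits a prefix $X^\tau$ and one further token $Y$, in such a way that the final text has law $p$.

Sun et al. (2025) introduced block verification and proved that it decodes the most tokens in expectation in any fixed number of rounds. Thomas et al. (2026) showed that access to probabilities off the draft path does not give a better verifier. Both results concern *memoryless* verifiers, for which every round aims afresh at the conditional law of $p$.

Losslessness, however, constrains only the final text. One round may introduce a bias that other rounds cancel. Sun et al. (2025, Appendix C) examined one such scheme, greedy block verification. It wins in the first round but was slower overall in their experiments, and they left the theoretical comparison unresolved.

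We show that memory does help, and we find the best way to use it. The resulting algorithm, *pooled verification*, has the following properties.

- **Small state.** It stores $\gamma+1$ numbers and reads the models only along the draft. It needs one more drafter distribution per round than block verification, which can be computed during the target call.
- **Exact output law.** The generated text has law $p$ (Theorem 1).
- **Optimal on every instance.** No lossless verifier makes fewer target calls in expectation, whatever it remembers or knows. The bound also covers samplers that redraft, backtrack or reuse earlier scores (Theorem 2).
- **Strict improvement.** Under mild conditions, it saves a number of calls linear in the output length relative to block verification (Theorem 3). Its overhead relative to a perfect drafter is bounded by a KL divergence (Theorem 4). For finite-context models it attains the largest possible long-run number of tokens per call (Theorem 5).

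Our results are theoretical and count target calls. We report no wall-clock measurements.

## 2 A Motivating Example

We borrow the context-independent models of Sun et al. (2025):

$$p(\mathsf A)=\tfrac13,\quad p(\mathsf B)=\tfrac23,\qquad q(\mathsf A)=\tfrac23,\quad q(\mathsf B)=\tfrac13. \tag{1}$$

Take $\gamma=1$ and suppose that three tokens are wanted.

**Verification without memory.** Block verification rejects each draft with probability $1/3$. A third call is needed exactly when the first two drafts are rejected. The expected number of calls is therefore $19/9$.

**Verification with memory.** Change the first round as follows.

- If the draft is $\mathsf A$, keep it with probability $1/2$ and add a token from $p$. Otherwise emit only $\mathsf B$.
- If the draft is $\mathsf B$, keep it and *always add another* $\mathsf B$.

If the first round emitted only $\mathsf B$, the second round *keeps its draft unconditionally*. In every case, the second round also draws the third token from $p$.

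The first two tokens are $\mathsf{AA}$ and $\mathsf{AB}$ with probabilities $1/9$ and $2/9$, and

$$\Pr(\mathsf{BA})=\tfrac13\cdot\tfrac23=\tfrac29,\qquad \Pr(\mathsf{BB})=\tfrac13+\tfrac13\cdot\tfrac13=\tfrac49.$$

So the output has law $p$, and two calls always suffice.

**Lemma 1.** *Block verification does not minimize the expected number of target calls among lossless verifiers with memory.*

Two different histories lead to the prefix $\mathsf B$. In one, the next token can be chosen freely. In the other, progress depends on accepting a draft. The new rule uses the free choice for the token that the drafter supplies too rarely.

## 3 Pooled Verification

In general, a prefix can be scored by a round that started $0,1,\dots,\gamma$ tokens earlier. Pooled verification treats these $\gamma+1$ possibilities together.

Its state is a vector $c=(c_0,\dots,c_\gamma)$, initially $(1,0,\dots,0)$. At a prefix $z$, the entry $c_j$ is the probability that a round starts $j$ tokens before the end of $z$ and drafts the rest of $z$, divided by $p(z)$. Write $d(c)=c_0+\dots+c_{\gamma-1}$ and $u_+=\max\{u,0\}$. Appending a token $y$ changes the state to

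$$\operatorname{Update}(c,z,y)=\big((1-\rho\, d(c))_+,\ \rho c_0,\dots,\rho c_{\gamma-1}\big),\qquad \rho=\frac{q(y\mid z)}{p(y\mid z)}. \tag{2}$$

The residual weights and the marking probability at $z$ are

$$\nu(y)=\big(p(y\mid z)-d(c)\,q(y\mid z)\big)_+,\qquad h=\frac{\sum_y\nu(y)}{\sum_y\nu(y)+d(c)+c_\gamma-1}, \tag{3}$$

with $0/0=1$.

> **Algorithm 1: one round of pooled verification**
>
> **Input:** the current output $x$ and its state $c^{(0)}$; the draft $X^\gamma$; the distributions $p(\cdot\mid z_i)$ and $q(\cdot\mid z_i)$ at $z_i=xX^i$ for $0\le i\le\gamma$.
>
> 1. Set $\tau=0$ and compute $\nu_0$ from $(c^{(0)},z_0)$ by (3).
> 2. For $i=1,\dots,\gamma$:
>    - If $p(X_i\mid z_{i-1})=0$, leave the loop.
>    - Set $c^{(i)}=\operatorname{Update}(c^{(i-1)},z_{i-1},X_i)$.
>    - Compute $\nu_i$ and $h_i$ from $(c^{(i)},z_i)$ by (3).
>    - Independently with probability $h_i$, *mark* $z_i$ and set $\tau=i$.
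> 3. Draw $Y$ with probabilities proportional to $\nu_\tau$.
> 4. Return $X^\tau Y$ and the new state $\operatorname{Update}(c^{(\tau)},z_\tau,Y)$.

Marking prefixes independently and keeping the longest marked one is the mechanism of Sun et al. (2025). The form of (3) is also theirs: for $i<\gamma$, their rule is (3) with $c_\gamma=0$ and with $d(c)$ equal to the reciprocal of their acceptance weight. The new ingredient is the state (2), which is never reset.

For a vocabulary $\mathcal X$, a round takes $O(\gamma|\mathcal X|+\gamma^2)$ arithmetic operations. The one additional model input is $q(\cdot\mid z_\gamma)$. Appendix C shows that optimality is impossible without an additional input. Appendix A gives a Python sketch.

## 4 Theoretical Guarantees

The vocabulary is finite, $\gamma\ge1$, and $g=\gamma+1$. We fix the prompt and omit it from the notation. Both models specify a next-token distribution after every string, and zero probabilities are allowed.

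We write $w^t$ for the first $t$ tokens of $w$, and $x\preceq z$ if $x$ is a prefix of $z$. In that case $q(x\to z)$ is the probability that the drafter extends $x$ to $z$. We write $p(z)$ and $q(z)$ for the probabilities of generating $z$ from the empty string.

**Definition 1 (Valid stateful verifier).** In each round, a fresh draft $X^\gamma$ is drawn from $q$ given the current output. A *stateful verifier* appends a prefix $X^\tau$ and one more token. It may use the entire history, private randomness and complete knowledge of $p$ and $q$. It is *valid* if the infinite output $O$ satisfies $\Pr(z\preceq O)=p(z)$ for all $z$.

Token verification, block verification and greedy block verification all belong to this class.

**Theorem 1.** *Pooled verification is a valid stateful verifier.*

A *stopping rule* is a finite, nonempty, prefix-closed set $\mathcal A$ of strings. Generation ends at the first prefix outside $\mathcal A$. This covers end-of-sequence tokens and stop strings under a length limit. We prove optimality in a class larger than that of Definition 1.

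**Definition 2 (Draft-based sampler).** In each call, a *draft-based sampler* adaptively chooses any string $x$ and receives a fresh draft $X^\gamma$ from $q$ given $x$. The strings $xX^i$, $0\le i\le\gamma$, become *scored*. The sampler may know $p$ and $q$ completely. It is *valid for $\mathcal A$* if its output has the law of $p$ stopped by $\mathcal A$, and every proper prefix of its output has been scored.

Let $T_{\mathcal A}$ be the number of calls. A valid stateful verifier, with its output truncated, is such a sampler, and then $T_{\mathcal A}$ counts the rounds that start in $\mathcal A$. We write $T_n$ when $\mathcal A=\{z:|z|<n\}$, so $T_n$ is the number of calls needed for $n$ tokens. A set of integers is *separated* if distinct elements differ by at least $g$.

**Theorem 2 (Optimality).** *For all $p,q,\gamma,\mathcal A$ and every draft-based sampler valid for $\mathcal A$,*

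$$\mathbb E_{\rm pooled}[T_{\mathcal A}]\le\mathbb E_{\rm sampler}[T_{\mathcal A}].$$

*In particular, this holds against every valid stateful verifier. If all strings in $\mathcal A$ have length at most $\ell$, then*

$$\mathbb E_{\rm pooled}[T_{\mathcal A}]=\sum_{w\in\mathcal X^\ell}\ \max_{\substack{I\subseteq\{t\,:\,w^t\in\mathcal A\}\\ I\text{ separated}}}\ \sum_{t\in I}p(w^t)\,q(w^t\to w). \tag{4}$$

The algorithm does not depend on $\mathcal A$, so it is optimal for all stopping rules at once.

Suppose that $p(z)>0$ implies $q(z)>0$ for $|z|<n$. Draw $W$ from $q$ and put $L_t=p(W^t)/q(W^t)$. Then (4) becomes

$$\mathbb E_{\rm pooled}[T_n]=\mathbb E_q\Big[\max_{I\subseteq\{0,\dots,n-1\}\text{ separated}}\ \sum_{t\in I}L_t\Big]. \tag{5}$$

We next compare this optimum with block verification.

**Theorem 3 (Strict improvement).** *Suppose that all next-token probabilities of $p$ and $q$ are positive.*

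*(a) We have $\mathbb E_{\rm block}[T_n]\le2\,\mathbb E_{\rm pooled}[T_n]$. For $n\le\gamma+1$ the two expectations are equal.*

*(b) If $p(\cdot\mid z)\ne q(\cdot\mid z)$ for every $z$, then $\mathbb E_{\rm pooled}[T_n]<\mathbb E_{\rm block}[T_n]$ for every $n\ge\gamma+2$.*

*(c) If, at every prefix, all next-token probabilities and the total variation distance between the models are at least $\delta>0$, then*

$$\mathbb E_{\rm block}[T_n]-\mathbb E_{\rm pooled}[T_n]\ge\delta^{4g+2}\Big\lfloor\frac{n-1}{3g}\Big\rfloor.$$

The constant in (c) is crude and serves only to show linear growth. Let $p^m$ and $q^m$ denote the laws of the first $m$ tokens. Logarithms are natural.

**Theorem 4 (Overhead).** *For all models and all $n\ge1$,*

$$\frac n{\gamma+1}\le\mathbb E_{\rm pooled}[T_n]\le\frac{n+\gamma}{\gamma+1}+\gamma\,\mathrm{KL}(p^{n-1}\,\|\,q^{n-1}).$$

Sun et al. (2025) measure speed by $N(i)$, the number of tokens produced in $i$ rounds. Once memory is allowed, there need not be a verifier that maximizes $\mathbb E[N(i)]$ for all $i$ (Appendix C). Pooled verification does maximize its growth rate.

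**Theorem 5 (Throughput).** *Suppose that the next-token probabilities of both models are positive and depend only on the last $k$ tokens, for some finite $k$. Then $\beta^*=\lim_i\mathbb E_{\rm pooled}[N(i)]/i$ exists, and every valid stateful verifier satisfies*

$$\limsup_{i\to\infty}N(i)/i\le\beta^*\quad\text{almost surely}.$$

*The limit $\beta_{\rm block}=\lim_i\mathbb E_{\rm block}[N(i)]/i$ also exists. If the models differ at every context, then $\beta_{\rm block}<\beta^*$.*

For context-independent models, block verification keeps no draft token with probability $d_{\rm TV}(p,q)$. Theorem 4 gives $1/\beta^*\le1/g+\gamma\,\mathrm{KL}(p\|q)$. The shortfalls from the ideal $g$ tokens per call therefore satisfy

$$g-\beta_{\rm block}\ge\gamma\,d_{\rm TV}(p,q),\qquad g-\beta^*\le\gamma g^2\,\mathrm{KL}(p\|q).$$

Fix $\gamma$ and a positive $p$, and let $\varepsilon=d_{\rm TV}(p,q)\to0$. Block verification then loses $\Omega(\varepsilon)$ tokens per call, while pooled verification loses $O(\varepsilon^2)$.

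**Intuition for the guarantees.** *Optimality.* A prefix $z\in\mathcal A$ must be scored with probability at least $p(z)$. Only calls that start at most $\gamma$ tokens earlier can score it. Along each path, this is the problem of covering demands by intervals of length $g$. The cheapest cover opens intervals as late as possible, which is what the first coordinate of (2) does. This rule never looks ahead, so the solutions on different paths agree on their common prefixes.

*Output law.* The cover prescribes how often a round should stop at each $z$. After multiplication by $p(z)$, the numerator of $h$ in (3) is that probability. The denominator becomes the probability that some round drafts through $z$ and marks nothing longer. Marking with their ratio realizes the cover exactly.

All proofs are in Appendix B.

## 5 Results on the Toy Models

The following values for the models (1) are exact.

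| Quantity | Token | Block | Pooled |
|---|---|---|---|
| Calls for 3 tokens, $\gamma=1$ | $19/9$ | $19/9$ | $\mathbf{18/9}$ |
| Calls for 4 tokens, $\gamma=2$ | $62/27$ | $60/27$ | $\mathbf{58/27}$ |
| Long-run tokens per call, $\gamma=1$ | $15/9$ | $15/9$ | $\mathbf{16/9}$ |

In the second row, rounds start at lengths $0,1,2,3$ with probabilities $(27,9,9,17)/27$, $(27,9,6,18)/27$ and $(27,9,6,16)/27$ for the three methods.

For the last row, note that $c_0$ is the conditional probability that a round starts at the current prefix. It moves to $1-c_0/2$ after $\mathsf B$ and to $(1-2c_0)_+$ after $\mathsf A$. Starting from $1$, a run of $j$ tokens $\mathsf B$ gives $c_0=\frac23+\frac13(-\frac12)^j\ge\frac12$. The next $\mathsf A$ sends it to $0$, and the following token returns it to $1$.

Such a cycle has mean length $4$. Its mean number of calls is $\sum_{j\ge0}(\frac23)^j\big(\frac23+\frac13(-\frac12)^j\big)=\frac94$. The renewal–reward theorem gives $16/9$ tokens per call.

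## 6 Related Work

**Single-draft verification.** Token verification is due to Leviathan et al. (2023) and Chen et al. (2023). Hu and Huang (2024), Sun et al. (2025) and Zhou et al. (2026) verify several tokens jointly within a round. The table lists the closest optimality results.

| Work | Competitors may use off-path probabilities | Competitors may use memory | Optimal method |
|---|---|---|---|
| Sun et al. (2025) | no | no | block verification |
| Thomas et al. (2026) | yes | no | block verification |
| This work | yes | yes | pooled verification |

Thomas et al. describe one round by a linear program. Our covering constraints describe the whole generation. Their theorem also shows that the extra drafter distribution in Algorithm 1 would give no gain without memory.

**Counting rounds.** Yin et al. (2024) express the expected number of rejections of token verification through total variation distances. Zhao and Cai (2026) use the expected number of rounds as an objective for training drafters. Lee et al. (2026) study the reuse of target probabilities.

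Li and Shen (2026) consider independent per-position drafts that cover the whole remaining block. They prove that token verification is optimal among causal samplers, and give a weaker lower bound for non-causal ones. They ask whether the causal value bounds non-causal samplers up to a constant factor.

Formula (5) shows that it does not. For $\gamma\ge n-1$ it equals $\mathbb E_q\max_{t<n}L_t$. Take $q$ uniform on two tokens and a context-independent $p$ with $d_{\rm TV}(p,q)=n^{-1/2}$. Doob's $L^2$ inequality bounds (5) by $2(1+4/n)^{n/2}\le2e^2$, while the causal value is of order $\sqrt n$.

**Multiple drafts.** Sun et al. (2023), Weng et al. (2025), Lin et al. (2026) and Thomas et al. (2026) score several drafts in one call. Theorem 2 applies to independent drafts when each draft is charged as a call. It makes no claim when additional drafts are free.

**Techniques.** Lemma 4 below is the classical recursion for weighted interval scheduling (Kleinberg and Tardos, 2006), together with its covering dual. Theorem 4 is an analogue of Doob's $L\log L$ inequality for separated sums. Its proof is in the spirit of the pathwise arguments of Acciaio et al. (2013).

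## 7 Discussion

Requiring every round to be lossless by itself costs target calls. Pooled verification removes this cost entirely, using a state of $\gamma+1$ numbers.

As in Sun et al. (2025), our drafter is an autoregressive model whose distribution depends only on the prefix. Drafters that also depend on where the round began, and draft trees, are not covered. The size of the gain on large language models remains to be measured.

## Appendix A: Python Implementation

This sketch ignores floating-point issues. The arrays `ps` and `qs` both have shape $(\gamma+1)\times|\mathcal X|$.

```python
def update(c, p_y, q_y):
    tail = c[:-1] * (q_y / p_y)
    return np.concatenate(([max(0.0, 1 - tail.sum())], tail))

def pooled_verification(ps, qs, draft, c):
    for i in range(len(draft) + 1):
        if i > 0:
            x = draft[i - 1]
            if ps[i - 1, x] == 0:
                break
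            c = update(c, ps[i - 1, x], qs[i - 1, x])
        nu = np.maximum(ps[i] - c[:-1].sum() * qs[i], 0)
        s = nu.sum()
        if i == 0 or np.random.random() * (s + c.sum() - 1) <= s:
            tau, nu_tau, c_tau = i, nu, c
    y = np.random.choice(len(nu_tau), p=nu_tau / nu_tau.sum())
    return list(draft[:tau]) + [y], update(c_tau, ps[tau, y], qs[tau, y])
```

## Appendix B: Formal Proofs

Write $x\preceq_j z$ if $x\preceq z$ and $|z|-|x|\le j$. Set $r(\varnothing)=1$ and define recursively

$$D(z)=\sum_{x\preceq_{\gamma-1}z}r(x)\,q(x\to z),\qquad r(zy)=\big(p(zy)-D(z)\,q(y\mid z)\big)_+. \tag{6}$$

We will show that $r(z)$ is the probability that a round starts at $z$. Also define

$$C(z)=\sum_{x\preceq_\gamma z}r(x)\,q(x\to z),\qquad s(z)=\sum_y r(zy),\qquad G(z)=s(z)+C(z)-p(z),$$

and $h(z)=s(z)/G(z)$, with $0/0=1$. We have $C(\varnothing)=1$ and

$$C(zy)=D(z)q(y\mid z)+r(zy)=\max\{p(zy),\,D(z)q(y\mid z)\}. \tag{7}$$

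Hence $C\ge p$ and $0\le h\le1$. Moreover,

$$hG=s,\qquad(1-h)G=C-p,\qquad r(z)>0\ \Rightarrow\ C(z)=p(z)\ \Rightarrow\ h(z)=1. \tag{8}$$

These are the quantities of Algorithm 1 before normalization. Indeed, suppose $p(z)>0$. Induction on $|z|$ using (2) shows that the state at $z$ is $c_j=r(x)q(x\to z)/p(z)$, where $x$ is the prefix of length $|z|-j$, and that $c_j=0$ for $j>|z|$. So (3) gives $\nu(y)=r(zy)/p(z)$ and the marking probability $h(z)$.

Now suppose that a round from $x$ with $r(x)>0$ drafts a string $z$ with $p(z)=0$. Then $s(z)=0<C(z)$, so $h(z)=0$. The same holds for the longer draft prefixes, which agrees with leaving the loop.

In particular, the law of a round depends only on the string at which it starts.

We use one elementary fact about every stateful verifier. By considering the round that produces token $|z|+1$, we obtain the disjoint union

$$\{z\preceq O\}=\bigsqcup_{x\preceq_\gamma z}\{\text{a round starts at }x,\text{ drafts through }z,\text{ and has }\tau\ge|z|-|x|\}. \tag{9}$$

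### B.1 Proof of Theorem 1

For $x\preceq_\gamma z$, put $u_x(z)=1$ if $|z|-|x|=\gamma$, and otherwise put

$$u_x(z)=\sum_y q(y\mid z)\,(1-h(zy))\,u_x(zy). \tag{10}$$

Given that a round from $x$ drafts through $z$, this is the probability that it marks no string longer than $z$. The following lemma is proved in B.6.

**Lemma 2.** *For every string $z$, we have $\sum_{x\preceq_\gamma z}r(x)\,q(x\to z)\,u_x(z)=G(z)$.*

Let $a(x)$ be the probability that a round starts at $x$. We prove $a=r$ by induction on length. Both equal $1$ at the empty string.

Say that a round from $x$ *stops at* $z$ if $xX^\tau=z$. If $r(x)>0$, this has probability $q(x\to z)u_x(z)h(z)$. The formula includes the case $z=x$, because $h(x)=1$ by (8). If $a=r$ on all prefixes of $z$, then Lemma 2 gives

$$\Pr(\text{some round stops at }z)=h(z)G(z)=s(z).$$

If $s(z)=0$, then almost surely no round stops at $z$, and $a(zy)=0=r(zy)$. In particular, step 3 of the algorithm is almost surely well defined. If $s(z)>0$, the extra token is $y$ with probability $r(zy)/s(z)$, so again $a(zy)=r(zy)$. This completes the induction.

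Given that a round from $x$ drafts through $z$, it keeps $z$ unless neither $z$ nor any longer string is marked. By (9), Lemma 2 and (8),

$$\Pr(z\preceq O)=\sum_{x\preceq_\gamma z}r(x)q(x\to z)\big[1-(1-h(z))u_x(z)\big]=C(z)-(1-h(z))G(z)=p(z).\qquad∎$$

The identity $a=r$ also gives

$$\mathbb E_{\rm pooled}[T_{\mathcal A}]=\sum_{x\in\mathcal A}r(x). \tag{11}$$

### B.2 Proof of Theorem 2

We first show that every sampler satisfies a system of covering constraints.

**Lemma 3.** *For a draft-based sampler valid for $\mathcal A$, let $a(x)$ be the expected number of calls made at $x$. Then for every $z\in\mathcal A$,*

$$\sum_{x\preceq_\gamma z}a(x)\,q(x\to z)\ge p(z).$$

*Proof.* With probability $p(z)$, the string $z$ is a proper prefix of the output and so has been scored. Since drafts are fresh, call $j$ scores $z$ with probability $\sum_{x\preceq_\gamma z}\Pr(\text{call }j\text{ is made at }x)\,q(x\to z)$. Take a union bound over $j$. ∎

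Below, sequences are zero at negative indices. A *cover* of $H_0,\dots,H_e\ge0$ is a sequence $a_0,\dots,a_e\ge0$ with $\sum_{m=t-\gamma}^t a_m\ge H_t$ for all $0\le t\le e$.

**Lemma 4.** *Let $R_t=(H_t-\sum_{m=t-\gamma}^{t-1}R_m)_+$ and $S_t=\sum_{m\le t}R_m$. Then*

$$S_t=\max\{S_{t-1},\,S_{t-g}+H_t\}=\max_{I\subseteq\{0,\dots,t\}\text{ separated}}\ \sum_{m\in I}H_m. \tag{12}$$

*Every cover has total at least $S_e$.*

*Proof.* The first equality follows from $R_t=(H_t-S_{t-1}+S_{t-g})_+$. The maximum over $I$ obeys the same recursion, according to whether $t\in I$. For separated $I$, the intervals $[t-\gamma,t]$ with $t\in I$ are disjoint. So every cover has total at least $\sum_{t\in I}H_t$. ∎

We may assume that the sampler has finite expected cost. Fix $w\in\mathcal X^\ell$. Since $\mathcal A$ is prefix-closed, $\{t:w^t\in\mathcal A\}=\{0,\dots,e(w)\}$ for some $e(w)$. For these $t$, set

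$$H_t=p(w^t)q(w^t\to w),\qquad a_t=a(w^t)q(w^t\to w),\qquad R_t=r(w^t)q(w^t\to w).$$

Multiplying Lemma 3 by $q(w^t\to w)$ shows that $(a_t)$ covers $(H_t)$. Multiplying (6) by the same factor shows that $(R_t)$ is the sequence of Lemma 4. Therefore

$$\sum_{t\le e(w)}a_t\ \ge\ \sum_{t\le e(w)}R_t=\max_{I\subseteq\{0,\dots,e(w)\}\text{ separated}}\ \sum_{t\in I}H_t.$$

Sum over $w$ and use $\sum_{w\succeq x}q(x\to w)=1$. The left side becomes $\sum_{x\in\mathcal A}a(x)$, which is at most $\mathbb E_{\rm sampler}[T_{\mathcal A}]$. The middle becomes (11), and the right side becomes (4). ∎

From now on, $S_t$ denotes (12) with $H_t=L_t$. Thus (5) reads $\mathbb E_{\rm pooled}[T_n]=\mathbb E_q[S_{n-1}]$.

### B.3 Proof of Theorem 3

We use two results of Sun et al. (2025, Theorem 1 and Lemma 3). First, block verification is valid. Second, in a round from $x$ it satisfies $\Pr(\tau\ge i\mid X^i)=\alpha_i$, where

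$$\alpha_0=1,\qquad\alpha_i=\min\Big\{1,\ \alpha_{i-1}\frac{p(X_i\mid xX^{i-1})}{q(X_i\mid xX^{i-1})}\Big\}.$$

Fix a path $w$ with likelihood ratios $L_t$, and let $M_{m,t}=\max_{m\le j\le t}L_j$. For a round from $w^m$ that drafts along $w$, induction gives $\alpha_{t-m}=L_t/M_{m,t}$.

Let $b_m$ be the probability that block verification starts a round at $w^m$, divided by $q(w^m)$. Then $\mathbb E_{\rm block}[T_n]=\mathbb E_q\sum_{t<n}b_t$. Taking probabilities in (9) and dividing by $p(w^t)$ gives

$$\sum_{m=t-\gamma}^t\frac{b_m}{M_{m,t}}=1, \tag{13}$$

where negative indices are omitted. This identity has three consequences:

$$L_t\le\sum_{m=t-\gamma}^t b_m\le\max_{t-\gamma\le j\le t}L_j, \tag{14}$$

$$b_t\ge b_{t-g}\,\frac{L_t}{M_{t-g,t-1}}\qquad(t\ge g), \tag{15}$$

$$\sum_{m=t-\gamma}^t b_m-L_t\ge b_{t-1}\Big(1-\frac{L_t}{L_{t-1}}\Big)\qquad(t\ge1). \tag{16}$$

Inequality (14) follows by bounding the denominators in (13). For (15), compare (13) at $t$ and at $t-1$, using $M_{m,t}\ge M_{m,t-1}$. For (16), write the left side as $\sum_m b_m(1-L_t/M_{m,t})$ and keep only the term $m=t-1$.

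By (14), $(b_t)$ covers $(L_t)$. Hence $\sum_{t<n}b_t\ge S_{n-1}$ on every path.

**(a)** Split $\{0,\dots,n-1\}$ from the right into intervals of length $g$. The leftmost may be shorter. By (14), $\sum_{t<n}b_t$ is at most the sum of the maxima of $L$ over these intervals. Choose one maximizer in each interval. Those in the even intervals form a separated set, and so do those in the odd intervals. The sum is therefore at most $2S_{n-1}$. If $n\le g$ there is only one interval, and the sum is at most $S_{n-1}$.

**(b)** Let $t=n-1\ge g$. Since the models differ at every prefix, there is a path with $L_0<\dots<L_{t-1}$ and $L_t<L_{t-1}$. On this path, (14) holds with equality at all times $j<t$. Hence $b_0=1$ and $b_j=L_j-L_{j-1}+b_{j-g}>0$ for $1\le j<t$.

Now (15) gives $b_t>0$, and (16) shows that the covering constraint at $t$ has positive slack. So $b_t$ can be decreased while keeping a cover. By Lemma 4, $\sum_{j<n}b_j>S_{n-1}$ on this path, which has positive probability.

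**(c)** Let $m$ be a multiple of $3g$ with $m+3g\le n-1$. Let $E_m$ be the event that

$$L_{t-1}\le(1-\delta)L_t\quad(m<t\le m+2g),\qquad L_t\le(1-\delta)L_{t-1}\quad(m+2g<t\le m+3g).$$

The total variation assumption provides a token of each kind at every prefix. Hence $\Pr_q(E_m\mid W^m)\ge\delta^{3g}$.

On $E_m$, (14) holds with equality for $m+\gamma\le t\le m+2g$. Therefore

$$b_t\ge L_t-L_{t-1}\ge\delta L_m\qquad(m+g\le t\le m+2g).$$

Every ratio $L_t/L_{t-1}$ is at least $\delta$. So (15) gives $b_t\ge\delta^{g+1}L_m$ for $m+2g<t\le m+3g$. By (16), the constraints at these $g$ times have slack at least $\delta^{g+2}L_m$.

These are the only constraints that involve $b_{m+2g+1}$. We may therefore decrease it by $\delta^{g+2}L_m$. The changes for different $m$ affect disjoint sets of constraints, so Lemma 4 gives

$$\sum_{t<n}b_t-S_{n-1}\ge\delta^{g+2}\sum_m L_m\mathbf 1_{E_m}.$$

Take expectations and use $\mathbb E_qL_m=1$. ∎

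### B.4 Proof of Theorem 4

The lower bound holds because a round produces at most $g$ tokens. For the upper bound, we may assume that the divergence is finite. Then (5) applies, and $(L_t)_{t<n}$ is a martingale under $q$.

Let $U_1<\dots<U_\gamma$ be the order statistics of $\gamma$ independent uniform variables on $[0,1]$. Put $U_0=0$ and $U_g=1$. The following lemma is proved in B.7.

**Lemma 5.** *For real $v_0,\dots,v_\gamma$, let $F(\lambda)=\mathbb E_U\max_{0\le j\le\gamma}(v_j+\lambda U_j)$. Then $F(\lambda)-\gamma\lambda\log\lambda$ is concave on $[0,\infty)$.*

Let $F_t$ be this function with $v_j=S_{t-j}$, and let $\Phi_t=F_t(L_t)$. Then $\Phi_t\ge S_t$ and $\Phi_0=1$.

By (12), the term $j=0$ in $\Phi_{t+1}$ equals $\max\{S_t,\,S_{t+1-g}+L_{t+1}U_g\}$. The value $S_t$ is at most the term $j=1$ and can be dropped. Hence

$$\begin{aligned}\Phi_{t+1}&=\mathbb E_U\max_{1\le j\le g}\big(S_{t+1-j}+L_{t+1}U_j\big)\\&=L_{t+1}\mathbb E U_1+\mathbb E_U\max_{0\le j\le\gamma}\big(S_{t-j}+L_{t+1}(U_{j+1}-U_1)\big)\\&=L_{t+1}/g+F_t(L_{t+1}).\end{aligned}$$

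The last step uses the exchangeability of the $g$ spacings $U_{j+1}-U_j$.

The function $F_t$ is determined by $W^t$. By Lemma 5 and Jensen's inequality,

$$\mathbb E_q\big[\Phi_{t+1}-\gamma L_{t+1}\log L_{t+1}\,\big|\,W^t\big]\le\Phi_t-\gamma L_t\log L_t+L_t/g.$$

Taking expectations and summing over $t$ yields

$$\mathbb E_qS_{n-1}\le\mathbb E_q\Phi_{n-1}\le1+\frac{n-1}g+\gamma\,\mathbb E_q[L_{n-1}\log L_{n-1}].$$

The last expectation is $\mathrm{KL}(p^{n-1}\|q^{n-1})$. ∎

### B.5 Proof of Theorem 5

Pad the prompt to length $k$ if necessary, and let $\sigma_t$ be the last $k$ tokens at time $t$. Under $p$, this is an irreducible aperiodic finite Markov chain. Let $\mu$ be its stationary law. Let $f_K(\sigma)$ be the value of $\mathbb E_{\rm pooled}[T_K]$ for the initial context $\sigma$. Put

$$\bar f_K=\sum_\sigma\mu(\sigma)f_K(\sigma),\qquad\kappa=\liminf_{K\to\infty}\bar f_K/K\in[1/g,1].$$

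We show that $\beta^*=1/\kappa$.

**An upper bound for every verifier.** Fix $K$. Let $m_j=j(K+\gamma)$ and $J_j=\{m_j,\dots,m_j+K-1\}$ for $j\ge0$. In each $J_j$, choose the lexicographically first separated set that maximizes $\sum_tL_t/L_{m_j}$. The union $I(W)$ of these sets is separated. Define

$$\pi(z)=\Pr\nolimits_q\big(|z|\in I(W)\,\big|\,z\preceq W\big).$$

Any $g$ consecutive integers contain at most one element of $I(W)$. So for a fresh draft from any $x$,

$$\mathbb E\sum_{i=0}^\gamma\pi(xX^i)\le1.$$

For a valid stateful verifier, let $\Delta_i=\sum_{t=N(i-1)}^{N(i)-1}\pi(O^t)$. Every string in this sum lies on the draft path of round $i$. Hence $0\le\Delta_i\le g$, and the conditional mean of $\Delta_i$ given the earlier rounds is at most $1$. The strong law for bounded martingale differences gives

$$\limsup_{i\to\infty}\frac1i\sum_{t<N(i)}\pi(O^t)\le1\quad\text{almost surely}. \tag{17}$$

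On the other hand, $O$ has law $p$. For any string $x$ of length $m_j$ with final context $\sigma$, a change of measure gives

$$\mathbb E\Big[\sum_{t\in J_j}\pi(O^t)\,\Big|\,x\preceq O\Big]=\mathbb E_q\Big[\sum_{t\in J_j\cap I(W)}\frac{L_t}{L_{m_j}}\,\Big|\,x\preceq W\Big]=f_K(\sigma).$$

Also, $\pi$ vanishes at lengths outside the sets $J_j$. Apply the same strong law to these sums, and the ergodic theorem to the chain $(\sigma_{m_j})_j$. We obtain

$$\frac1n\sum_{t<n}\pi(O^t)\to\frac{\bar f_K}{K+\gamma}\quad\text{almost surely}.$$

With (17), this gives $\limsup_iN(i)/i\le(K+\gamma)/\bar f_K$ for every $K$. Hence $\limsup_iN(i)/i\le1/\kappa$ almost surely.

**Pooled verification attains the bound.** Split the index set in (5) into consecutive intervals of length $K$, and maximize on each separately. This gives

$$\mathbb E_{\rm pooled}[T_n]\le\sum_{0\le j<\lceil n/K\rceil}\mathbb E_pf_K(\sigma_{jK}).$$

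Letting $n\to\infty$ and then varying $K$ gives $\limsup_n\mathbb E_{\rm pooled}[T_n]/n\le\kappa$.

Since $N(T_n)\ge n$, the first part gives $\liminf_nT_n/n\ge\kappa$ almost surely. By bounded convergence,

$$\mathbb E\,|T_n/n-\kappa|=\mathbb E[T_n/n-\kappa]+2\,\mathbb E(\kappa-T_n/n)_+\to0.$$

The events $\{N(i)\ge n\}$ and $\{T_n\le i\}$ coincide. So $N(i)/i\to1/\kappa$ in probability, and also in mean because $N(i)/i\le g$.

**Block verification.** The contexts at which its rounds start form a finite Markov chain. This chain is irreducible, because every string of $g$ tokens is a possible output of a round. Hence $N(i)/i$ converges almost surely and in mean to a constant $\beta_{\rm block}$, and $\mathbb E_{\rm block}[T_n]/n\to1/\beta_{\rm block}$.

If the models differ at each of the finitely many contexts, Theorem 3(c) applies with some $\delta>0$. It gives $1/\beta_{\rm block}>\kappa$. ∎

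### B.6 Proof of Lemma 2

Let $V(z)=\sum_{x\preceq_\gamma z}r(x)q(x\to z)u_x(z)$. The term with $|z|-|x|=\gamma$, if there is one, equals $C(z)-D(z)$. Expanding the other terms by (10) gives

$$V(z)=C(z)-D(z)+\sum_y(1-h(zy))\sum_{x\preceq_{\gamma-1}z}r(x)q(x\to zy)u_x(zy).$$

The inner sum is $V(zy)$ without its term $x=zy$. That term may be restored, because $(1-h(zy))r(zy)=0$ by (8). Thus

$$V(z)=C(z)-D(z)+\sum_y(1-h(zy))V(zy).$$

The function $G$ satisfies the same recursion, since (7) and (8) give

$$\sum_y(1-h(zy))G(zy)=\sum_y\big(C(zy)-p(zy)\big)=D(z)+s(z)-p(z).$$

Subtracting the two recursions and iterating $g$ times, we obtain

$$(V-G)(z)=\sum_{y^g\in\mathcal X^g}\Big[\prod_{i=1}^g\big(1-h(zy^i)\big)\Big](V-G)(zy^g).$$

Every product here vanishes. If $r(zy^i)>0$ for some $1\le i\le g$, then $h(zy^i)=1$. Otherwise $C(zy^g)=0$, so $C(zy^g)=p(zy^g)$ and $h(zy^g)=1$. Hence $V=G$. ∎

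### B.7 Proof of Lemma 5

For $\lambda>0$ the maximizing index $J$ is almost surely unique. By dominated convergence, $F'(\lambda)=\mathbb E[U_J]\in[0,1]$.

For $u\in[0,\infty)^\gamma$, let $u_{(1)}\le\dots\le u_{(\gamma)}$ be its sorted coordinates, and put $u_{(0)}=0$. Let $\phi(u)=u_{(j)}$, where $j$ is the smallest maximizer of $v_j+u_{(j)}$. Then $F'(\lambda)=\mathbb E\phi(Z_\lambda)/\lambda$, where $Z_\lambda$ is uniform on $[0,\lambda]^\gamma$.

Let $0<\lambda<\lambda'$. With probability $\theta=(\lambda/\lambda')^\gamma$, the vector $Z_{\lambda'}$ lies in $[0,\lambda]^\gamma$, and it is then distributed as $Z_\lambda$. In all cases $\phi(Z_{\lambda'})\le\lambda'$. Using $1-\theta\le-\log\theta$, we get

$$F'(\lambda')\le\theta\,\frac\lambda{\lambda'}F'(\lambda)+1-\theta\le F'(\lambda)+\gamma\log\frac{\lambda'}\lambda.$$

So $F'(\lambda)-\gamma\log\lambda$ is nonincreasing. This proves concavity on $(0,\infty)$, and continuity extends it to $0$. ∎

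## Appendix C: On the Objective and the Inputs

**A verifier maximizing $\mathbb E[N(i)]$ for every $i$ need not exist.** Let $\gamma=2$. Use the models (1) for the first two tokens, and let $p=q$ afterwards.

In the first round, every valid verifier keeps a string $z$ with probability at most $\min\{p(z),q(z)\}$. Hence $\mathbb E[N(1)]\le7/3$, and greedy block verification attains this value (Sun et al., 2025, Appendix C).

Equality forces $\tau=2$ with probability $2/3$ and $\tau=0$ otherwise. It also uses up all the target mass of $\mathsf{AA}$, $\mathsf{AB}$ and $\mathsf{BA}$. So the output must begin with $\mathsf{BB}$ when $\tau=0$. In that case the second round yields only one token whenever its draft begins with $\mathsf A$. Therefore

$$\mathbb E[N(2)]\le\tfrac23\cdot6+\tfrac13\big(\tfrac23\cdot2+\tfrac13\cdot4\big)=\tfrac{44}9.$$

Block verification does better, with $\mathbb E[N(2)]=\frac59\cdot6+\frac19\cdot5+\frac13\cdot\frac{10}3=5$.

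**The inputs of block verification do not suffice.** Let $\gamma=1$ and $n=3$. Compare (1) with the instance in which $q(\cdot\mid\mathsf B)$ is changed to $p(\cdot\mid\mathsf B)$. By (6) and (11), the optimum is two calls in both instances.

A verifier that sees only the inputs of block verification behaves identically in the first round of the two instances. Let $\alpha$ be the probability that this round outputs only $\mathsf B$, and let $\alpha'$ be the probability that it outputs $\mathsf{BA}$. Lemma 3 gives $\alpha\ge1/3$.

To finish in two calls, the verifier must always keep the second draft after a one-token first round. Validity then requires $\alpha'+\alpha\,q(\mathsf A\mid\mathsf B)=2/9$. This cannot hold for both $q(\mathsf A\mid\mathsf B)=2/3$ and $q(\mathsf A\mid\mathsf B)=1/3$.
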